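# A Polynomial Lower Bound on the Redundancy of Additive Quantization for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Product Quantization (PQ) scores a code with $m$ lookups in tables of $k$ entries. We ask how close any quantizer with this scoring rule can come to Shannon's bound on Gaussian data, allowing arbitrary tables, encoders and dimension. There are three results.

(i) If the largest variance is a bounded multiple of the water level, every such quantizer wastes at least $k^{-E-o(1)}$ nats per table, where $E$ is an explicit function of the spectrum. For each fixed $k$ the waste is bounded away from zero.

(ii) For isotropic data at $b\ge1$ nats per coordinate and large $k$, the waste is also at least $k^{-O(b)}$.

(iii) The exponent in (i) is asymptotically exact at low rates. For isotropic data the best achievable exponent, as $k\to\infty$, is $b^2/4+O(b^3)$.

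By comparison, PQ wastes at least $\frac12\ln\ln k-O(1)$ nats per table on isotropic data at a fixed rate.

## 1 Introduction

PQ (Jégou et al., 2011) splits a vector into $m$ segments and quantizes each with $k$ centers. For Gaussian data, Liberty, Padaki and Ingber (2026) prove that the SVD is the best rotation to apply first. Their algorithm EZPQ then finds a nearly optimal segmentation under their Extended Zador cost model. These guarantees compare PQ with PQ, and the distance to Shannon's bound remains large. By their measurements, an isotropic segment with $k=256$ at one bit per coordinate wastes about $1.45$ of its $8$ bits.

They keep $k$ fixed so that an inner product costs $m$ table lookups. This requires only that the reconstruction be a sum of $m$ vectors, one from each table. Such *additive quantizers* (Babenko and Lempitsky, 2014) include residual quantizers (Juang and Gray, 1982) and PQ after any linear preconditioner. They therefore determine how far EZPQ can be improved at the same scoring cost per vector.

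With random tables, additive quantizers are sparse regression codes (Joseph and Barron, 2012). These reach Shannon's bound when $k$ grows as a sufficiently large power of $m$ (Venkataramanan et al., 2014; Venkataramanan and Tatikonda, 2017). Reeves and Venkataramanan (2026) give finite-length guarantees. To our knowledge, no earlier result prevents well-designed tables of a fixed size from reaching the bound as the dimension grows. The nearest converse we know concerns sparse binary linear codes under Hamming distortion (Kudekar and Urbanke, 2008).

We prove a converse for all tables (Section 2). The main obstacle is that learned tables can have very long entries that cancel each other, so the variance of the data does not bound their energy. We show that such cancellation is essentially confined to a small subspace. Outside it, an inequality of Mourtada (2023) reduces the problem to one table. Next, a quantitative form of Cramér's decomposition theorem gives a stronger bound for isotropic data at high rates (Section 3). Finally, a comparison with random tables shows that the first exponent is asymptotically exact at low rates (Section 4). At a fixed positive rate our upper and lower exponents differ.

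### 1.1 Problem Definition and Setup

An additive quantizer has $m$ tables $C_r=(c_r(1),\dots,c_r(k))$ of vectors in $\mathbb R^d$, with $k\ge2$. The code $i\in[k]^m$ is reconstructed as $y(i)=\sum_r c_r(i_r)$. An encoder is any measurable map $X\mapsto I\in[k]^m$. The cost is $\mathbb E|X-Y|^2$, where $Y=y(I)$.

*Gaussian data:* Let $X\sim\mathcal N(0,\Sigma)$ with eigenvalues $\sigma_j^2>0$. For a water level $0<\theta<\max_j\sigma_j^2$, put
$$s_j=(\sigma_j^2/\theta-1)_+,\qquad D=\sum_j\min(\sigma_j^2,\theta),\qquad R=\tfrac12\sum_j\ln(1+s_j).$$
Shannon's bound says that cost $D$ requires $R$ nats. The *redundancy per table* of a quantizer with cost at most $D$ is
$$\delta=\ln k-R/m .$$
For isotropic data, $b=R/d$ denotes the rate per coordinate in nats.

*Exponents:* The spectrum enters through
$$\nu=\frac1{2R}\sum_j s_j>1,\qquad \mu=\frac1{2R}\sum_j\frac{s_j}{1+s_j}<1 .$$
Define
$$E(\nu)=\begin{cases}(\sqrt\nu-1)^2,&\nu\le4,\\ \nu/2-1,&\nu\ge4,\end{cases}\qquad F(\mu)=\max_{0\le\rho\le1}\rho\big(1-(1+\rho)\mu\big).$$
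Then $0<F(\mu)\le(1-\mu)^2/(4\mu)$, with equality on the right for $\mu\ge1/3$. We write $\phi$ for the standard Gaussian density in any dimension and $\Phi$ for the normal distribution function.

## 2 Fixed-Size Tables Cannot Reach Shannon's Bound

A quantizer with little redundancy is also a good channel code, because a codeword plus Gaussian noise must nearly determine its index. A table of moderate energy cannot be decoded perfectly, and its error probability appears as redundancy.

**Theorem 1 (Lower Bound for All Tables).** *For all $K,\varepsilon>0$ there is $c>0$ such that, for all $d$, $m$, $k\ge2$ and all spectra with $\max_js_j\le K$, every additive quantizer of cost at most $D$ satisfies*
$$\delta\ \ge\ c\,k^{-E(\nu)-\varepsilon}.$$

The proof has four steps. We express $\delta$ as a relative entropy, bound the energy of the tables, bound the error of one table, and sum over tables.

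### 2.1 Redundancy as a Relative Entropy

Work in the eigenbasis and scale so that $\theta=1$. An affine image of an additive codebook is additive. We may therefore replace $Y$ by the least-squares affine regression of $X$ on $Y$. Then $\mathbb E(X-Y)Y^\top=0$, and the error $e_j$ in coordinate $j$ is at most $\sigma_j^2$.

Next, whenever $\sigma_j<1$, divide coordinate $j$ of both $X$ and $Y$ by $\sigma_j$. This raises its error by $e_j(\sigma_j^{-2}-1)\le1-\sigma_j^2$ and preserves the orthogonality. So we may assume
$$\Sigma=\mathrm{Id}+\mathrm{diag}(s),\qquad \mathbb E|X-Y|^2\le d,\qquad \mathbb E\langle X-Y,Y\rangle=0 .$$

Let $P$ be the law of $(I,X)$. Let $Q$ be the law under which $I$ is uniform and $X=y(I)+G$, with $G$ an independent standard Gaussian.

**Lemma 2.** *We have $0<\mathrm{KL}(P\|Q)\le\delta m$ and $\mathbb E_P|Y|^2\le2\nu m\ln k$.*

*Proof.* The differential entropy of $X$ is $h(X)=R+\frac d2\ln(2\pi e)$, so
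$$\mathrm{KL}(P\|Q)=\delta m+\tfrac12\big(\mathbb E_P|X-Y|^2-d\big).$$
This is positive because $X$ determines $I$ under $P$ and not under $Q$. It follows that $\mathbb E_P|X-Y|^2\ge d-2\delta m$. By orthogonality,
$$\mathbb E_P|Y|^2\le\sum_js_j+2\delta m\le2\nu(R+\delta m)=2\nu m\ln k.\qquad\square$$

We will use the lemma through the Donsker–Varadhan inequality
$$\mathbb E_Pf\le\delta m+\ln\mathbb E_Qe^{f}.\tag{1}$$

### 2.2 Bounding the Energy of the Tables

Lemma 2 bounds only the codewords that the encoder uses. To pass to the individual tables, define a truncated squared length and a truncated variance:
$$\tau(v)=\frac{L|v|^2}{L+|v|^2},\qquad V(C_r)=\frac1{2k^2}\sum_{a,a'}\tau\big(c_r(a)-c_r(a')\big).$$
Below, $\sum_v$ runs over the $mk^2$ differences $v=c_r(a)-c_r(a')$, and $w=1/(2k^2)$.

**Lemma 3 (Energy Bound).** *Let $0<\eta<1$ and $L,t>0$ with $tL\le\eta$. There are a subspace $H$ with $\dim H\le mLt/(2\eta)$ and a symmetric matrix $0\prec T\preceq\mathrm{Id}$, equal to the identity on $H^\perp$, such that*
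$$w\sum_v\frac{L\,(Tv)(Tv)^\top}{L+|Tv|^2}\preceq\frac\eta t\,\mathrm{Id},\tag{2}$$
$$(1-\eta)\sum_rV(TC_r)\le2\nu m\ln k+\frac{2\delta m}t.\tag{3}$$

The matrix $T$ is a variant of Forster's (2002) isotropic position. The Fourier step follows the approach of Halász (1977) to small-ball estimates.

*Proof.* Let $\lambda=\eta/t$. Over $0\prec M\preceq\mathrm{Id}$, minimize
$$wL\sum_v\ln(1+v^\top Mv/L)-\lambda\ln\det M .$$
The first term is nonnegative and the second diverges as $M$ becomes singular, so a minimizer exists. The gradient there is
$$N=w\sum_v\frac{L\,vv^\top}{L+v^\top Mv}-\lambda M^{-1}.$$
Every negative semidefinite direction is feasible, so $N\preceq0$. The direction $\mathrm{Id}-M$ is feasible, so $\mathrm{Tr}\,N(\mathrm{Id}-M)\ge0$. Hence $N$ vanishes on $H=\mathrm{range}(\mathrm{Id}-M)$.

Take $T=M^{1/2}$. The left side of (2) is $\lambda\,\mathrm{Id}+TNT$. This proves (2), with equality on $H$. Its trace is at most $mL/2$, so $\lambda\dim H\le mL/2$.

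For (3), let $g$ be a standard Gaussian vector and $\chi_r(g)=k^{-1}\sum_ae^{\mathrm i\sqrt t\langle g,Tc_r(a)\rangle}$. Since $|\chi_r|\le e^{-(1-|\chi_r|^2)/2}$,
$$\mathbb E_Qe^{-t|TY|^2/2}=\mathbb E_g\prod_r\chi_r(g)\le\mathbb E_g\exp\Big(-w\sum_v\big(1-\cos(\sqrt t\langle g,Tv\rangle)\big)\Big).\tag{4}$$

We use the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form. If unit vectors $e_v$ and weights $p_v>0$ satisfy $\sum p_ve_ve_v^\top\preceq\mathrm{Id}$, then for functions $f_v\ge0$ and $z\sim\mathcal N(0,1)$,
$$\mathbb E\prod_vf_v(\langle g,e_v\rangle)^{p_v}\le\prod_v\big(\mathbb Ef_v(z)\big)^{p_v}.$$
Discard zero differences. By (2) we may take $e_v=Tv/|Tv|$ and $p_v=w\tau(Tv)/\lambda$. The functions that appear in (4) are then
$$f_v(z)=\exp\Big(-\frac\eta y\big(1-\cos(\sqrt x\,z)\big)\Big),\qquad x=t|Tv|^2,\quad y=t\tau(Tv)\le\min(x,\eta).$$

For $\beta>0$, the function $e^{\beta\cos u}$ has nonnegative Fourier coefficients. Thus $\mathbb Ef_v(z)$ decreases in $x$ for fixed $y$, and we may replace $x$ by $y$. The variable $\xi=(1-\cos(\sqrt y\,z))/y\ge0$ has $\mathbb E\xi\ge\frac12-\frac y8$ and $\mathbb E\xi^2\le\frac34$. Therefore
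$$\mathbb Ef_v(z)\le1-\eta\,\mathbb E\xi+\tfrac12\eta^2\,\mathbb E\xi^2\le e^{-\eta(1-\eta)/2}.$$
So (4) is at most $\exp\big(-\frac t2(1-\eta)\sum_rV(TC_r)\big)$. Now (1) with $f=-t|TY|^2/2$, together with Lemma 2, gives (3). $\square$

### 2.3 The Error of One Table

Let $\mathrm{err}(C)$ be the least probability of misidentifying a uniform index $a$ from $c(a)+G$. The next bound is classical (Wyner, 1967), and Mulgund (2026) recently found the exact optimum. For completeness we include the argument of Shannon, Gallager and Berlekamp (1967).

**Lemma 4.** *If a table has $n$ entries in a ball of squared radius $\varrho^2=2\nu\ln n$, with $\nu\ge1$, then its error is at least $n^{-E(\nu)-o(1)}$. The $o(1)$ is uniform over dimensions and bounded $\nu$.*

*Proof.* Center the ball at $0$, and consider a decoder that outputs a list of at most $\ell$ indices, with $\ell$ fixed. Under pure noise, at least half of the indices are listed with probability at most $2\ell/n$. Write $2\ell/n=\Phi(-x)$, so that $x\sim\sqrt{2\ln n}$. By the Neyman–Pearson lemma, the list misses the true index with probability at least
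$$\tfrac12\Phi(x-\varrho)\ge n^{-(\sqrt\nu-1)^2-o(1)}.$$
Taking $\ell=1$ settles $\nu\le4$.

For $\nu>4$ let $\kappa=4/\nu$. The observation is equivalent to the pair $\sqrt\kappa\,c(a)+G_1$ and $\sqrt{1-\kappa}\,c(a)+G_2$, with independent noises. Given the first observation, list the indices whose conditional error probability is below
$$p=\Phi\Big(-\varrho\sqrt{(1-\kappa)(1+1/\ell)/2}\Big).$$
Among any $\ell+1$ entries, two are within squared distance $2\varrho^2(1+1/\ell)$. Their conditional errors sum to at least $2p$, so the list has size at most $\ell$. By the first part it misses the true index with probability at least $n^{-1-o(1)}$. The error is thus at least
$$p\,n^{-1-o(1)}=n^{-1-(\nu-4)(1+1/\ell)/2-o(1)}.$$
Since $\ell$ is arbitrary, the lemma follows. $\square$

### 2.4 Summing over Tables

For a finite set $A$ in a Euclidean space, let $\mathcal W(A)=\int\max_{a\in A}\phi(x-a)\,dx$. For a table, $\mathcal W(C)=k(1-\mathrm{err}(C))$. Mourtada (2023, Theorem 5.2) proves that
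$$\mathcal W(A+B)\le\mathcal W(A)\,\mathcal W(B)\tag{5}$$
for arbitrary sets $A$ and $B$, where $A+B$ is the Minkowski sum.

*Proof of Theorem 1.* Let $H$ be any subspace, $d_H$ its dimension, and $\Pi$ the projection onto $H^\perp$. Let $A=\sum_r\Pi C_r$ be the projected codebook. The function $\max_{a\in A}\phi(x-a)/\mathcal W(A)$ is a probability density on $H^\perp$, so
$$h(\Pi X)\le\ln\mathcal W(A)+\tfrac{d-d_H}2\ln(2\pi)+\tfrac d2 .$$
Subadditivity of entropy gives $h(\Pi X)\ge h(X)-\frac{d_H}2\ln(2\pi e(1+K))$. Hence $\ln\mathcal W(A)\ge R-\frac{d_H}2\ln(e(1+K))$. With (5) and $x\le-\ln(1-x)$, this yields
$$\sum_r\mathrm{err}(\Pi C_r)\le\delta m+\tfrac{d_H}2\ln\big(e(1+K)\big).\tag{6}$$

*Large $k$.* Fix a small $\eta>0$, and let $k$ be large in terms of $K$ and $\eta$. Implied constants depend only on $K$; note that $\nu\le1+K$. Put $L=(\ln k)^2$ and $t=\delta$. If $\delta L>\eta$ we are done. Otherwise take $H$ from Lemma 3. The right side of (6) is then $O(\delta mL/\eta)$.

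Since $\Pi T=\Pi$, the bound (3) also holds for the tables $\Pi C_r$. By Markov's inequality, at least $\eta m/2$ of them have $V\le2(\nu+O(\eta))\ln k$. Consider one such table.

Some entry has average $\tau$-distance at most $2V$ to the entries of the table. All but a fraction $10V/(\eta L)=o(1)$ of the entries lie within squared distance $\eta L/4$ of it. Differences between these entries satisfy $|v|^2\le(1+\eta)\tau(v)$, so their ordinary variance is at most $2(\nu+O(\eta))\ln k$.

By Markov's inequality again, some $n\ge\eta k/2$ entries lie in a ball of squared radius $2(\nu+O(\eta))\ln n$. The error of the table is at least $n/k$ times the error of this subtable. By Lemma 4 and the Lipschitz continuity of $E$, it is at least $k^{-E(\nu)-O(\eta)}$. Thus (6) gives
$$\tfrac\eta2\,k^{-E(\nu)-O(\eta)}\le O(\delta L/\eta).$$
Choosing $\eta$ small proves the theorem for $k\ge k_0(K,\varepsilon)$.

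*Bounded $k$.* Take $\eta=\frac12$, $B=4\nu\ln k+4$, $L=16B$ and $t=\delta$. Again we may assume $\delta L\le\eta$. By (3), at least half of the projected tables have $V\le2B$. Each of these has two distinct indices whose entries satisfy $\tau(v)\le8B$, that is, $|v|^2\le L$. Its error is therefore at least $\frac2k\Phi(-\sqrt L/2)$. Now (6) bounds $\delta$ below by a positive constant depending only on $K$ and $k_0$. $\square$

## 3 A Stronger Bound at High Rates

For isotropic data $\nu=(e^{2b}-1)/(2b)$, so the exponent of Theorem 1 grows exponentially with the rate. A second obstruction reduces this growth to linear. By Cramér's (1936) theorem, a Gaussian has no nonconstant independent summand with finitely many values. Under $Q$, every table is such a summand of $X$. We build a test for each of many tables and show that the resulting discrepancies add up.

**Theorem 5 (High-Rate Bound).** *There is an absolute constant $A$ such that, for isotropic data with $b\ge1$, all $k\ge k_0(b)$, and all $d$ and $m$, every additive quantizer of cost at most $D$ satisfies $\delta\ge k^{-Ab}$.*

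**Lemma 6 (Test for One Table).** *Let $b\ge1$ and $k\ge3$. Let $x_1,\dots,x_k\in\mathbb R$ have range $\Delta$, where $\Delta^2\ge(\ln k)/(8b)$. There is a smooth bounded $f$ with $|f'|,|f''|\le k^{O(b)}$ such that, for $z\sim\mathcal N(0,1)$,*
$$\mathbb Ef(z)\ge\tfrac12\qquad\text{and}\qquad\sum_af(x+x_a)\le0\quad\text{for all }x\in\mathbb R.$$
*The implied constant is absolute.*

*Proof.* Translate the points so that the extremes are $\pm\Delta/2$. Suppose $M(\omega)=k^{-1}\sum_ae^{\omega x_a}$ has no zero in the complex disc $|\omega|\le\varrho$. Then $\log M$ is analytic there, vanishes at $0$, and has real part at most $\Delta\varrho/2$. By Carathéodory's inequality, its $n$th Taylor coefficient has modulus at most $\Delta\varrho^{1-n}$. Hence
$$\Delta\varrho/4-2\ln k\le\log M(\varrho/4)+\log M(-\varrho/4)\le2\Delta\varrho/15 ,$$
which forces $\varrho<18(\ln k)/\Delta$. So $M$ has a zero $\omega$ with $|\omega|\le18(\ln k)/\Delta\le51\sqrt{b\ln k}$.

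The function $f_0(x)=\mathrm{Re}\,e^{\omega x-\omega^2/2}$ satisfies
$$\mathbb Ef_0(z)=1,\qquad \mathbb Ef_0(z)^2\le e^{|\omega|^2},\qquad \sum_af_0(x+x_a)=0 .$$
It remains to truncate it. Let $u=200\sqrt{b\ln k}$ and $B=k^{12000b}$, so that $|f_0(x)|\le B$ for $|x|\le u+1+\Delta$. Let $0\le\psi\le1$ be a smooth cutoff that equals $1$ on $[-u,u]$ and $0$ outside $[-u-1,u+1]$, with $|\psi'|,|\psi''|=O(1)$. Set
$$f=\psi f_0-(1-\psi)B .$$
The derivative bounds are immediate. Since $\Pr(|z|>u)\le2k^{-20000b}$, Cauchy–Schwarz gives $\mathbb Ef(z)\ge\frac12$.

If some $x+x_a$ lies in $[-u-1,u+1]$, then $f\le f_0$ at all $k$ shifted points. Otherwise $f=-B$ at all of them. In both cases the sum is nonpositive. $\square$

*Proof of Theorem 5.* Use the normalization of Section 2.1. We may assume $\delta\le k^{-10}$. Then $d/m=(\ln k-\delta)/b\to\infty$ as $k\to\infty$.

*Removing long entries.* Apply Lemma 3 with $\eta=\frac12$, $L=k^5$ and $t=k^{-7}$. A table with a difference $|Tv|^2>L$ has $V(TC_r)\ge k^3/4$. By (3) there are $O_b(m\ln k/k^3)$ such tables. Enlarge $H$ by the span of all their entries. For large $k$ we still have $\dim H\le m$.

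Let $\Pi$ project onto $H^\perp$, and put $Z=e^{-b}\Pi X$. Under $P$, this is a standard Gaussian in dimension $d'=(1-o(1))d$. Replace each table by $e^{-b}\Pi C_r$. By (2), the new differences satisfy
$$|v|^2\le k^5,\qquad\sum_vvv^\top\preceq2k^9\,\mathrm{Id}.\tag{7}$$

*Comparing $P$ and $Q$.* Suppose $\Psi$ is $\alpha$-Lipschitz and $\Psi+\beta|\cdot|^2$ is convex. We claim that
$$\mathbb E_P\Psi(Z)-\mathbb E_Q\Psi(Z)\le3k^5\sqrt{\delta m\,(\alpha^2+\beta^2m)}.\tag{8}$$

Let $\bar\Psi(y)=\mathbb E\Psi(y+e^{-b}\Pi G)$, which has the same two properties. Changing one index lowers $\bar\Psi$ by at most $\langle\nabla\bar\Psi,v\rangle+\beta|v|^2$, where $v$ is a difference in that table. By (7), the squares of the largest such decreases, summed over the $m$ indices, total at most $S=4k^9\alpha^2+2k^{10}\beta^2m$.

For a function of independent variables, this condition implies $\ln\mathbb Ee^{x(\bar\Psi-\mathbb E\bar\Psi)}\le x^2S/2$ for all $x>0$ (Boucheron et al., 2013, Theorem 6.7 and its proof). Gaussian concentration in $G$ gives the same bound for $\Psi(Z)$ under $Q$, with $S+\alpha^2$ in place of $S$. Applying (1) and optimizing over $x$ proves (8).

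*Many tables are wide.* Let $\Delta_r$ be the diameter of table $r$. Apply (8) to $\Psi(z)=|z-\mathbb E_QZ|$. By symmetry $\mathbb E_P\Psi(Z)\ge\mathbb E_P|Z|\ge\sqrt{d'-1}$, so
$$\sqrt{d'-1}\le\Big(\sum_r\Delta_r^2+e^{-2b}d\Big)^{1/2}+3\sqrt m .$$
Thus $\sum_r\Delta_r^2\ge d/2$ for large $k$. By (7), the set $J=\{r:\Delta_r^2\ge d/(4m)\}$ has at least $m/k^5$ elements.

*Adding the tests.* For $r\in J$, let $u_r$ be the unit vector along a diameter of table $r$. Then $\sum_{r\in J}u_ru_r^\top\preceq2k^9\,\mathrm{Id}$. Let $f_r$ be the function of Lemma 6 for the projections of table $r$ onto $u_r$, and set
$$\Psi(z)=\sum_{r\in J}f_r(\langle z,u_r\rangle).$$
We have $\mathbb E_P\Psi(Z)\ge|J|/2$. Averaging the $r$th term over $I_r$ first shows that $\mathbb E_Q\Psi(Z)\le0$. We may take $\alpha^2=mk^{O(b)}$ and $\beta=k^{O(b)}$. Then (8) gives $m/(2k^5)\le mk^{O(b)}\sqrt\delta$, which proves the theorem. $\square$

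## 4 The Exponent is Tight at Low Rates

To see how much Theorem 1 gives away, we compare it with the standard sparse regression ensemble at fixed $k$. Appendix A proves the following.

**Proposition 7 (Random Tables).** *Fix $\Sigma$, $\theta$ and $\varepsilon>0$. For all large $k$ and all $n\ge n_0(k)$, there is an additive quantizer for $n$ independent copies of $X$ with cost at most $nD$ and redundancy per table at most $k^{-F(\mu)+\varepsilon}$.*

Let $\delta_k(b)$ be the infimum of $\delta$ over all dimensions and all additive quantizers with table size $k$, for isotropic data at rate $b$.

**Corollary 8 (Low-Rate Exponent).** *As $k\to\infty$, every limit point of $\ln(1/\delta_k(b))/\ln k$ lies in $[F(\mu),E(\nu)]$. As $b\to0$, both endpoints equal $b^2/4+O(b^3)$.*

*Proof.* Combine Theorem 1 and Proposition 7. For isotropic data, $\nu=1+b+O(b^2)$ and $\mu=1-b+O(b^2)$. $\square$

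| Bits per coordinate | $1/8$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| Achieved exponent $F(\mu)$ | 0.0018 | 0.027 | 0.097 | 0.32 |
| Upper limit $E(\nu)$ | 0.0020 | 0.040 | 0.222 | 1.71 |

The redundancy of PQ, in contrast, grows with $k$. Each segment pays the familiar logarithmic redundancy of a block code (Zhang et al., 1997, for discrete sources). Appendix B gives a short proof in our setting.

**Proposition 9 (PQ).** *If $1/K\le s_j\le K$ for all $j$, then PQ with any rotation, any segmentation and cost at most $D$ has $\delta\ge\frac12\ln\ln k-O_K(1)$.*

## 5 Summary and Conclusion

Scoring by $m$ table lookups has an unavoidable cost on Gaussian data. For a fixed spectrum and water level, and blocks of any length, the least redundancy per table lies between two negative powers of $k$ when $k$ is large. For isotropic data at low rates the two exponents agree to leading order, so training the tables cannot improve the leading term. PQ is far from this limit for large $k$, even with its optimal rotation and segmentation.

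The exact exponent at a fixed rate remains open. At high rates we place it only between $1-o(1)$ and $O(b)$. Our constants give no useful numerical bound at $k=256$, and Proposition 7 uses exhaustive encoding.

## A Random Tables

We prove Proposition 7. The split by overlap follows Joseph and Barron (2012). The last step adapts Talagrand's (2003) lower-tail argument for spin glasses.

Reconstruct coordinates with $s_j=0$ as zero, and remove them. Let $d$, $\Sigma$ and $R$ now refer to the remaining coordinates of all $n$ copies, with $\theta=1$. Assume $\varepsilon<F(\mu)$, and put
$$\zeta=k^{-F(\mu)+\varepsilon/2},\qquad m=\big\lceil R/(\ln k-\zeta\ln^2k)\big\rceil .$$
We fix a large $k$ and let $n\to\infty$, so that $\delta=\ln k-R/m\to\zeta\ln^2k$. Implied constants depend only on the spectrum and $\varepsilon$. In particular $m\ln k=\Theta(d)$.

Let $c_r(a)=\mathrm{diag}(s/m)^{1/2}g_{r,a}$, with independent standard Gaussian vectors $g_{r,a}$. Under $P_0$, the source $X$ is independent of $g$. Under $P_1$, $X=y(I)+G$ with $I$ uniform. In both cases $X$ has the density $p$ of $\mathcal N(0,\Sigma)$. Set
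$$\iota(i)=\ln\frac{\phi(X-y(i))}{p(X)},\qquad Z=k^{-m}\sum_ie^{\iota(i)}.$$
Then $Z$ is the likelihood ratio of $P_1$ to $P_0$ for $(g,X)$, and also for $g$ given $X$.

*Overlaps.* Work under $P_1$. Let $Z_\beta$ be the part of $Z$ from codes that agree with $I$ in exactly $\beta m$ places, and let $\alpha=1-\beta$. Define
$$\mu_\beta=-\frac1{2\beta R}\sum_j\ln\Big(1-\frac{\beta s_j}{1+s_j}\Big),\qquad\nu_\alpha=\frac1{2\alpha R}\sum_j\ln(1+\alpha s_j).$$
On $[0,1]$, $\mu_\beta$ increases strictly from $\mu$ to $1$, and $\nu_\alpha$ decreases strictly from $\nu$ to $1$.

Fix the agreement set $U$ and let $y_U=\sum_{r\in U}c_r(I_r)$. Condition on $I$, $X$ and the entries selected by $I$. For each of the at most $k^{\alpha m}$ codes with this agreement set, $e^{\iota(i)}$ has conditional mean $e^{\iota_U}$, where $\iota_U$ is the information density of $(X,y_U)$. Moreover, $\iota(I)-\iota_U$ is the information density of $(X-y_U,\,y(I)-y_U)$. These two densities have means $\beta\mu_\beta R$ and $\alpha\nu_\alpha R$.

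For a scalar Gaussian pair with correlation $q$, the information density is distributed as $J+qzz'$. Here $J=-\frac12\ln(1-q^2)$, and $z,z'$ are independent standard normals. For $0<\rho\le1$,
$$\mathbb Ee^{\pm\rho qzz'}=(1-\rho^2q^2)^{-1/2}\le e^{\rho^2J}.$$
Subadditivity of $x^\rho$ over the sets $U$ and Jensen's inequality now give
$$\mathbb EZ_\beta^\rho\le\binom m{\beta m}k^{-\rho\beta m}e^{\rho(1+\rho)\beta\mu_\beta R},\qquad \mathbb E\big(k^me^{-\iota(I)}Z_\beta\big)^\rho\le\binom m{\alpha m}k^{\rho\alpha m}e^{-\rho(1-\rho)\alpha\nu_\alpha R}.$$

For $\beta\le\frac12$, use the first bound with the $\rho$ that attains $F(\mu_\beta)$. For $\alpha<\frac12$, use the second with $\rho=(\nu_\alpha-1)/(2\nu_\alpha)$. These values of $\rho$ are bounded away from zero. Also $\iota(I)=R+o(m)$ in probability. By Markov's inequality and a union bound, with probability $1-o(1)$, for all $\beta$,
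$$\frac{\ln Z_\beta}m\le o(1)+\begin{cases}\dfrac\beta\rho\Big[\ln\dfrac e\beta-F(\mu_\beta)\ln k\Big],&\beta\le\frac12,\\[2mm]-\delta+\dfrac\alpha\rho\Big[\ln\dfrac e\alpha+1-\dfrac{(\nu_\alpha-1)^2}{4\nu_\alpha}\ln k\Big],&\alpha<\frac12.\end{cases}$$

Choose a constant $\beta_0\in(0,\frac12)$ with $F(\mu_{\beta_0})\ge F(\mu)-\varepsilon/4$. For large $k$, the first bracket is at most $-1$ on $[\zeta,\beta_0]$ by the choice of $\zeta$. The same holds on $[\beta_0,\frac12]$ because $F(\mu_{1/2})>0$. For $\beta<\zeta$, the first line is at most $O(\zeta\ln k)$.

Cauchy–Schwarz and $\ln(1+s)\le s/\sqrt{1+s}$ give $\mu\nu\ge1$, so $(\nu-1)^2/(4\nu)\ge F(\mu)$. The same reasoning therefore bounds the second line by $-\delta+O(\zeta\ln k)\le-\zeta$. Finally, $P_1(Z<1/m)\le1/m$. So with probability $1-o(1)$,
$$1/m\le Z\le e^{O(\zeta d)},\qquad\sum_{\beta\ge\zeta}Z_\beta\le e^{-\zeta m/2}.\tag{9}$$

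*Separated solutions.* By (9), a sample from the posterior of $I$ given $(g,X)$ agrees with $I$ in fewer than $\zeta m$ places, with probability $1-o(1)$. The code $I$ is itself a posterior sample, and its residual is $G$. Take $N=\lceil1/\zeta\rceil$ posterior samples. With $P_1$-probability $1-o(1)$ we obtain the following event $\mathcal S$: there are $N$ codes that pairwise agree in fewer than $\zeta m$ places, and whose residuals $W_l$ satisfy $|W_l|^2\le(1+\zeta)d$.

By the upper bound on $Z$, we have $P_0(\mathcal S\mid X)\ge e^{-O(\zeta d)}$ for all $X$ outside a set of probability $o(1)$. By Cauchy–Schwarz, that exceptional set contributes $o(d)$ to the expected cost.

*Typical tables.* Fix any other $X$, and let $\varrho$ be the Euclidean distance from $g$ to the closed set $\mathcal S$. Maurey's (1991) inequality $\mathbb Ee^{\varrho^2/4}\le1/P_0(\mathcal S\mid X)$ gives $\mathbb E\varrho^2=O(\zeta d)$.

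Moving from the nearest point of $\mathcal S$ to $g$ changes the entries by vectors $e_{r,a}$ with $\sum|e_{r,a}|^2=O(\varrho^2/m)$. The $l$th of the $N$ codewords moves by a vector $\xi_l$ with $|\xi_l|^2=O(\varrho^2)$. Let $a_{ll'}$ count the agreements between codes $l$ and $l'$. Cauchy–Schwarz over the pairs $(r,a)$ gives
$$\Big(\frac1N\sum_l\langle W_l,\xi_l\rangle\Big)^2\le\sum_{r,a}|e_{r,a}|^2\cdot\frac1{N^2}\sum_{l,l'}a_{ll'}\langle W_l,W_{l'}\rangle=O(\varrho^2\zeta d).$$
So one of the $N$ codes has squared error at most $d+O(\zeta d+\varrho^2)$. Taking expectations, some choice of tables has cost at most $(1+A_0\zeta)d$, for a constant $A_0$.

All constants are uniform for water levels near $1$. Run the construction on the same coordinates at level $1/(1+A_0\zeta)$. The cost becomes at most $d$, and $R$ grows by $O(\zeta d)$. The redundancy per table is $O(\zeta\ln^2k)\le k^{-F(\mu)+\varepsilon}$. $\square$

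## B The Redundancy of PQ

We prove Proposition 9. By Theorem 1 of Liberty et al. (2026), we may work in the SVD basis. Let $\theta=1$ and $\iota=\ln(\phi(X-Y)/p(X))$, where $p$ is the density of $X$. Cost at most $d$ implies $\mathbb E\iota\ge R$. The variable $\iota$ is a sum of one term $\iota_g$ per segment and a term of nonpositive mean for the unquantized coordinates. It suffices to show that $\mathbb E\iota_g\le\ln k-\frac12\ln\ln k+O_K(1)$ for large $k$.

A segment of width $d_g$ has $\mathbb E\iota_g\le\frac{d_g}2\ln(e(1+K))$. This settles the case $d_g\le\ln k/\ln(e(1+K))$.

For a wider segment, fix a center $y$ and let $\iota_y(x)=\ln(\phi(x-y)/p_g(x))$. The variable $\iota_y(y+G)$ is a sum of $d_g$ independent quadratics in standard normals, with leading coefficients $-s_j/(2(1+s_j))$. Its characteristic function at $\xi$ has modulus at most $(1+\xi^2/(1+K)^2)^{-d_g/4}$. Its density is therefore at most some $M=O_K(d_g^{-1/2})$.

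A change of measure gives $\mathbb E(\iota_y(X_g)-x)_+\le Me^{-x}$ for every $x$. Summing over the $k$ centers and taking $x=\ln(kM)$,
$$\mathbb E\iota_g\le x+kMe^{-x}=\ln k+\ln M+1\le\ln k-\tfrac12\ln\ln k+O_K(1).\qquad\square$$
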